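\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Pa}{P_{\rm avg}}

\begin{document}

\title{On--Off Structure of Capacity-Achieving Inputs for Continuous-Time Poisson Channels With Multipath}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the continuous-time Poisson channel with a multipath impulse response and positive dark current, under peak and average intensity constraints. The input is not required to be slotted or independent over time. The response has bounded variation and either has finite memory or, more generally, satisfies a condition that we verify for the exponential, Gaussian and diffusion responses. We prove that, at every peak intensity, every capacity-achieving input is on--off, and its transitions can accumulate only at isolated times. If the response is also smooth, the number of transitions per unit time has an explicit deterministic bound. If the mean delay is finite, the capacity-achieving process is unique and weakly mixing, and no slotted signaling achieves capacity. If both conditions hold, on--off keying with slot length $\Delta$ comes within $O(\Delta^2)$ of capacity. The proof shows that the divergence from any output law is convex along rapidly oscillating perturbations, and compares this convexity with the cost of moving transitions.
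\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
A direct-detection optical link with multipath scattering is a Poisson channel preceded by a linear filter. The same model describes diffusion-based molecular communication~\cite{aminian}. A basic question is whether finitely many intensity levels suffice for optimal signaling when the filter causes intersymbol interference (ISI). Yuan and Peng~\cite{yuanpeng} recently showed that they do in a restricted problem. There, time is divided into slots, the symbols are independent and identically distributed (i.i.d.), and the information rate is maximized over their common law. As those authors point out, this optimum is not claimed to be the Shannon capacity.

Both restrictions come from the designer and not from the channel, and we remove both. The question then has two parts: how many levels does an optimal waveform use, and how often does it change level? One might expect intermediate levels at high intensity, as in discrete time, or else arbitrarily fast switching that imitates them. We show that for a smooth finite-memory response neither occurs, however large the peak intensity is.

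\subsection{Related Works}
Without a filter, the capacity of the continuous-time Poisson channel was found by Kabanov~\cite{kabanov} and Davis~\cite{davis}, and its error exponent by Wyner~\cite{wyner}. That capacity is approached by on--off inputs that switch faster and faster. Shamai~\cite{shamai91} and Shamai and Lapidoth~\cite{shamailapidoth} gave capacity bounds when fast switching is limited by an intertransition or a spectral constraint.

For memoryless discrete-time channels, finite support of the optimal input goes back to Smith~\cite{smith} for Gaussian noise and to Shamai~\cite{shamai90} for Poisson noise. Fan et al.~\cite{fan} showed that the number of optimal Poisson levels grows as the $2/3$ power of the peak. With ISI, Aminian et al.~\cite{aminian} gave computable multiletter capacity bounds. The closest structural result is that of Yuan and Peng~\cite{yuanpeng}: optimal i.i.d.\ laws have finite support, and are binary at sufficiently small peak.

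The closest continuous-time result concerns the filtered peak-limited Gaussian channel. Ozarow, Wyner and Ziv~\cite{owz} showed that restricting its input to two levels does not reduce capacity; see \cite{shamaibardavid,mahvari} for bounds on that capacity. This is an approximation statement. It does not say that a two-level input attains capacity, that other inputs fail to attain it, or that the switching rate stays bounded.

Several of our tools are borrowed. As in~\cite{yuanpeng}, the dark current and the peak constraint are used to obtain estimates that are uniform in the input law. We also use the divergence condition for capacity~\cite{kemperman} and the perturbation formula for Poisson processes~\cite[Ch.~19]{lastpenrose}. Testing a bang-bang control by moving its switching times is standard in optimal control~\cite{agrachev}, where Fuller's example~\cite{fuller} shows that optimal switching times can accumulate. Our uniqueness proof adapts Landau's argument against phase coexistence in one dimension~\cite{landau}.

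\subsection{Our Contributions}
We assume a positive dark current and a response of bounded variation that is \emph{resolving} (Definition~\ref{def:res}). Every such response with finite memory is resolving, and so are several standard models with infinite tails.
\begin{itemize}
\item Every capacity-achieving input is on--off, and its transitions can accumulate only at isolated times. For smooth responses they do not accumulate at all, and we bound their number explicitly. At small peak we obtain an explicit minimum run length without smoothness.
\item If the mean delay is finite, the capacity-achieving input is unique and weakly mixing. The time-averaged laws of all capacity-approaching inputs converge to it.
\item If the mean delay is finite, the slotted model of~\cite{yuanpeng} falls strictly short of capacity, even with correlated symbols. If the response is also smooth, binary symbols lose only $O(\Delta^2)$ at slot length $\Delta$.
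\end{itemize}

Section~\ref{sec:model} defines the model and Section~\ref{sec:main} states the results. Sections~\ref{sec:proof1} and~\ref{sec:proof2} contain the proofs. Section~\ref{sec:disc} gives examples and limitations, and Section~\ref{sec:concl} concludes.

\section{System Model and Mutual Information Rate Formulation}\label{sec:model}

\subsection{Continuous-Time Poisson Channel With Multipath}
The impulse response $h$ is a probability density on $\R$ with finite total variation $V$, jumps included. Thus $h$ is bounded and $\|h(\cdot-a)-h(\cdot-b)\|_1\le V|a-b|$. We say that $h$ has \emph{finite memory} if its support is compact, and \emph{finite mean delay} if $m_1\triangleq\int|t|h(t)\,dt<\infty$. We call $h$ \emph{smooth} if it is infinitely differentiable on all of $\R$ and every derivative is integrable. Logarithms are natural.

Fix a peak $0<A<\infty$ and a dark current $\lambda_0>0$. The set of waveforms
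\[
\X\triangleq\{x\in L^\infty(\R):0\le x\le A\}
\]
is compact and metrizable in the weak-$*$ topology. The shifts $\theta_ax=x(\cdot+a)$ act continuously on it. An \emph{input} is a random element $X$ of $\X$, identified with its law. Given $X$, the output $Y$ is a Poisson process with intensity $Z=z_X$, where
\[
z_x\triangleq\lambda_0+h*x .
\]
We use the constants
\begin{equation}\label{eq:const}
B\triangleq\lambda_0+A,\qquad
\Lambda\triangleq\log\frac B{\lambda_0},\qquad
\ell\triangleq\frac{AV}{2\lambda_0},\qquad
\kappa\triangleq\log\Bigl(1+\frac{A^2}{4\lambda_0B}\Bigr).
\end{equation}
Clearly $\lambda_0\le z_x\le B$. Since $|x-A/2|\le A/2$, the function $z_x$ is $(AV/2)$-Lipschitz, and so $\log z_x$ is $\ell$-Lipschitz. The map $x\mapsto z_x$ is continuous for locally uniform convergence.

A time $t$ is a \emph{transition} of $x$ if both $x$ and $A-x$ have positive integral over every neighborhood of $t$. The transitions form a closed set $\Sigma(x)$. On each complementary interval, $x=0$ almost everywhere (a.e.) or $x=A$ a.e. An interval spent at an intermediate level consists entirely of transitions. We call $x$ \emph{on--off} if $x\in\{0,A\}$ a.e.

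Our condition on $h$ involves divided differences. For $n\ge1$ and distinct $t_0,\dots,t_n$, put
\begin{equation}\label{eq:dd}
\tau_j=\frac{n!}{\prod_{i\ne j}(t_j-t_i)},\qquad
v=\sum_{j=0}^n\tau_jh(\cdot-t_j),\qquad
w(t)=\int_{-\infty}^tv .
\end{equation}
There is a probability density $\nu$ on $[\min_jt_j,\max_jt_j]$, the B-spline with these knots, such that $\sum_j\tau_j\varphi(t_j)=\int\varphi^{(n)}\nu$ for all $\varphi\in C^n$~\cite{deboor}. Hence
\begin{equation}\label{eq:spline}
v=(-1)^n(h*\nu)^{(n)},\qquad w=(-1)^n(h*\nu)^{(n-1)} .
\end{equation}
In particular $v\neq0$, since the probability density $h*\nu$ is not a polynomial.

\begin{definition}\label{def:res}
The response $h$ is \emph{resolving} if for every $R<\infty$ there are $n\ge1$ and $\delta>0$ such that $\|v\|_2\ge R\|w\|_1$ whenever $t_0,\dots,t_n$ are distinct points of an interval of length $\delta$.
\end{definition}

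Informally, short bursts at the input can produce arbitrarily fast oscillations at the output, although these may be very weak. By~\eqref{eq:spline}, a smooth $h$ is resolving if and only if
\begin{equation}\label{eq:smoothres}
\sup_{n\ge1}\ \|h^{(n)}\|_2/\|h^{(n-1)}\|_1=\infty .
\end{equation}
The following lemma is proved in Appendix~\ref{app:res}.

\begin{lemma}\label{lem:res}
A response of bounded variation is resolving in each of these cases.
\begin{itemize}
\item[(i)] It has finite memory.
\item[(ii)] Outside a bounded interval it is infinitely differentiable with integrable derivatives, but it is not a.e.\ equal to an infinitely differentiable function on $\R$.
\item[(iii)] It is a Gaussian, inverse Gaussian or L\'evy density. These responses are also smooth.
\end{itemize}
\end{lemma}

\subsection{Mutual Information Rate Formulation}
Write $I_{[a,b]}(X)\triangleq I(X;Y|_{[a,b]})$ and $I_T\triangleq I_{[0,T]}$. Outputs on disjoint intervals are independent given $X$, so
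\begin{equation}\label{eq:subadd}
I_{[a,c]}\le I_{[a,b]}+I_{[b,c]},\qquad a<b<c .
\end{equation}
Let $\mathcal P_\Delta$ be the set of input laws invariant under $\theta_\Delta$. We call these inputs \emph{periodic}; this refers to the law, not to the paths. An input is \emph{stationary} if it belongs to $\mathcal P_\Delta$ for every $\Delta>0$. For $X\in\mathcal P_\Delta$, the information rate and the mean intensity are
\begin{equation}\label{eq:rate}
\mathcal I(X)\triangleq\lim_{T\to\infty}\frac{I_T(X)}T=\inf_{k\ge1}\frac{I_{k\Delta}(X)}{k\Delta},
\qquad
p(X)\triangleq\frac1\Delta\E\int_0^\Delta X=\frac1\Delta\E\int_0^\Delta(Z-\lambda_0).
\end{equation}
For $\Pa>0$, the capacity is
\begin{equation}\label{eq:cap}
C=C(\Pa)\triangleq\sup\{\mathcal I(X):X\text{ stationary},\ p(X)\le\Pa\}.
\end{equation}
Periodic inputs do no better (Lemma~\ref{lem:exist}). An input is \emph{capacity-achieving} if it is stationary or periodic, $p(X)\le\Pa$, and $\mathcal I(X)=C$.

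For finite memory, $C$ is the coding capacity by the usual argument: guard intervals give a memoryless block channel, and Fano's inequality gives the converse (compare~\cite{aminian}). For infinite memory we take~\eqref{eq:cap} as the definition. The proofs use only~\eqref{eq:cap}.

\section{Main Theoretical Results}\label{sec:main}

Throughout this section $\lambda_0>0$, $0<A<\infty$, $\Pa>0$, and $h$ is a resolving response of bounded variation.

\begin{theorem}\label{thm:main}
A stationary capacity-achieving input exists. There are $n\ge1$ and $\delta>0$, depending only on $(h,A,\lambda_0)$, such that every capacity-achieving input $X$ has the following properties almost surely.
\begin{itemize}
\item[(a)] The waveform $X$ is on--off. The set $\Sigma(X)$ is countable and has at most $n$ accumulation points in any interval of length $\delta$.
\item[(b)] If $h$ is smooth, then $X$ has at most $n(2n+1)$ transitions in any interval of length $\delta$.
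\end{itemize}
For smooth $h$ one may take any $n$ with $\|h^{(n)}\|_2\ge2\ell\sqrt B\,\|h^{(n-1)}\|_1$, and
\begin{equation}\label{eq:delta}
\delta=\min\left\{\frac{\|h^{(n)}\|_2}{4\|h^{(n+1)}\|_2},\
\frac{A\|h^{(n)}\|_2^2}{4B\Lambda\|h^{(2n+2)}\|_1}\right\}.
\end{equation}
\end{theorem}

\begin{remark}
Part (b) is a continuous-time counterpart of a finite-support theorem. On a bounded interval, an optimal waveform is described by its initial level and a bounded number of switching times. No analyticity of $h$ is needed, and neither the ISI nor the peak has to be small.
\end{remark}

\begin{theorem}\label{thm:unique}
Suppose also that $h$ has finite mean delay. Then there is exactly one capacity-achieving input $X^\star$. It is stationary and is ergodic under every shift $\theta_\Delta$, $\Delta>0$; hence it is weakly mixing.

Moreover, let $X^T$ be arbitrary inputs with $\E\int_0^TX^T\le T\Pa$ and $\liminf_{T\to\infty}I_T(X^T)/T\ge C$. Then the time-averaged laws $T^{-1}\int_0^T\mathrm{Law}(\theta_tX^T)\,dt$ converge weakly to the law of $X^\star$, and
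\begin{equation}\label{eq:good}
\frac1T\,\E\int_0^TX^T(t)\bigl(A-X^T(t)\bigr)\,dt\longrightarrow0 .
\end{equation}
\end{theorem}

By Fano's inequality, the second part applies to any sequence of reliable codes that meet the constraints and whose rates tend to $C$. It is an analogue of the results on good codes in~\cite{shamaiverdu}.

\begin{proposition}[Minimum run length at small peak intensity]\label{prop:run}
Suppose that $B\kappa<\|h\|_2^2$, which holds in particular if $A^2<4\lambda_0\|h\|_2^2$. Then, almost surely, any two transitions of a capacity-achieving input are separated by at least
\[
\frac{2\lambda_0\,(\|h\|_2^2-B\kappa)}{BV^2}.
\]
\end{proposition}

Finally, suppose that the input has a constant value $X_k$ on each slot $[k\Delta,(k+1)\Delta)$ and that the receiver keeps only the slot counts. These are conditionally independent Poisson variables with means
\[
\Delta\Bigl(\lambda_0+\sum_jh_jX_{k-j}\Bigr),\qquad h_j=\int h(t)\,(1-|t/\Delta-j|)_+\,dt .
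\]
For finite memory this is the channel of~\cite{yuanpeng}, up to scaling and delay. Let $C_\Delta$ be the supremum of its information rate per unit time over all stationary sequences in $[0,A]$ with mean at most $\Pa$. Let $C_\Delta^{\rm OOK}$ be the same supremum with $X_k\in\{0,A\}$.

\begin{corollary}\label{cor:slot}
If $h$ has finite mean delay, then $C_\Delta<C$ for every $\Delta>0$. If in addition $h$ is smooth or $B\kappa<\|h\|_2^2$, there is $c=c(h,A,\lambda_0)$ such that
\[
C-c\Delta^2\le C_\Delta^{\rm OOK}\le C_\Delta<C .
\]
\end{corollary}

\section{Proof of Theorem~\ref{thm:main}: On--Off Structure}\label{sec:proof1}

We first bound the second variation of the divergence from below by a functional $q$ that does not depend on the input law. We then show that almost every path of an optimal input satisfies a Karush--Kuhn--Tucker (KKT) inequality involving $q$ and a switching function $s$. The transitions are zeros of $s$, and the cost of moving one is proportional to $|s'|$. Where transitions are crowded, $s'$ is very small, while $q$ shows that some displacement of them gives a definite gain.

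\subsection{Uniform Curvature Estimate}
For a law $\pi$ on $\X$, let $\langle\cdot\rangle_\pi$ denote the average over $\zeta=z_x$ with $x\sim\pi$. For $v\in L^1\cap L^2(\R)$ define
\[
K_\pi(r,t)\triangleq\log\frac{\langle\zeta(r)\zeta(t)\rangle_\pi}{\langle\zeta(r)\rangle_\pi\langle\zeta(t)\rangle_\pi},
\qquad
q(v)\triangleq\frac{\|v\|_2^2}B-\sup_\pi\iint K_\pi(r,t)v(r)v(t)\,dr\,dt .
\]
The functional $q$ is shift-invariant, and $q(av)=a^2q(v)$ for real $a$.

\begin{lemma}\label{lem:q}
We have $|K_\pi|\le\kappa$. Consequently $q$ is continuous on $L^1\cap L^2$, and
\begin{equation}\label{eq:q0}
q(v)\ge\|v\|_2^2/B-\kappa\|v\|_1^2 .
\end{equation}
If moreover $v=w'$ with $w\in L^1$, then
\begin{equation}\label{eq:q1}
q(v)\ge\|v\|_2^2/B-\ell^2\|w\|_1^2 .
\end{equation}
\end{lemma}

\begin{proof}
If $\lambda_0\le U\le B$, then $(U-\lambda_0)(B-U)\ge0$ gives Kantorovich's inequality
\[
\E U^2\le(\lambda_0+B)\E U-\lambda_0B\le\frac{(\lambda_0+B)^2}{4\lambda_0B}(\E U)^2=e^\kappa(\E U)^2 .
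\]
By scaling and Cauchy--Schwarz, $\E[U_1U_2]\le e^\kappa\,\E U_1\,\E U_2$ for positive variables that each range over an interval with endpoint ratio $B/\lambda_0$. Hence $K_\pi\le\kappa$. Applying the same inequality to $1/\zeta(r)$ and $\zeta(t)$, under the law proportional to $\zeta(r)\,d\pi$, gives $K_\pi\ge-\kappa$.

For~\eqref{eq:q1}, mollifying the waveforms approximates $K_\pi$ uniformly. We may therefore assume that the functions $\zeta$ are continuously differentiable. Then
\[
\partial_r\partial_tK_\pi
=\frac{\langle\zeta'(r)\zeta'(t)\rangle_\pi}{\langle\zeta(r)\zeta(t)\rangle_\pi}
-\frac{\langle\zeta'(r)\zeta(t)\rangle_\pi\langle\zeta(r)\zeta'(t)\rangle_\pi}{\langle\zeta(r)\zeta(t)\rangle_\pi^2}.
\]
This is the covariance of $(\log\zeta)'(r)$ and $(\log\zeta)'(t)$ under the law proportional to $\zeta(r)\zeta(t)\,d\pi$, so its modulus is at most $\ell^2$. Integrating by parts in both variables gives $\iint K_\pi(r,t)w'(r)w'(t)\,dr\,dt\le\ell^2\|w\|_1^2$.
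\end{proof}

Fix $T>0$ and $\eta\ge0$. For measurable $z:[0,T]\to[\lambda_0,B]$, let $W_z$ be the law of the Poisson process on $[0,T]$ with intensity $z$. If $Q$ is the output law on $[0,T]$ of some input, put
\[
e_Q(z)\triangleq D(W_z\|Q)-\eta\int_0^T(z-\lambda_0).
\]
Let $\mathcal F$ be the set of $2\ell$-Lipschitz functions $f:\R\to[-\Lambda,\Lambda]$. It is compact for locally uniform convergence.

\begin{lemma}\label{lem:taylor}
For every such $Q$ and all $z,\tilde z$ with values in $[\lambda_0,B]$,
\begin{equation}\label{eq:lip}
|e_Q(z)-e_Q(\tilde z)|\le(\Lambda+\eta)\|z-\tilde z\|_{L^1[0,T]} .
\end{equation}
For every $x\in\X$ there is $f\in\mathcal F$ such that, for all $\tilde x\in\X$ and with $v=h*(\tilde x-x)$,
\begin{equation}\label{eq:taylor}
e_Q(z_{\tilde x})-e_Q(z_x)\ge\int_0^T(f-\eta)v+\tfrac12\,q(v\mathbf 1_{[0,T]}).
\end{equation}
\end{lemma}

\begin{proof}
Regard an output $y$ as a counting measure with $|y|$ points. With respect to the unit-rate Poisson process, $W_z$ has density $p_z(y)=e^{\int_0^T(1-z)}\prod_{t\in y}z(t)$. If $Q$ comes from the input law $\mu$, its density is $m(y)=\langle p_\zeta(y)\rangle_\mu$. Therefore
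\begin{equation}\label{eq:div}
D(W_z\|Q)=\int_0^T(z\log z-z+1)-\E_z\log m(Y),
\end{equation}
where $\E_z$ is expectation under $W_z$, and $|\log m(y)|=O(1+|y|)$. For any $F$ with this growth, the series
\[
\E_zF(Y)=e^{-\int z}\sum_{k\ge0}\frac1{k!}\int_{[0,T]^k}F(\delta_{t_1}+\dots+\delta_{t_k})\prod_iz(t_i)\,dt_1\cdots dt_k
\]
can be differentiated termwise in a bounded direction $v$. The derivative is $\int_0^Tv(t)\,\E_z[F(Y+\delta_t)-F(Y)]\,dt$.

Let $\mu_y$ be the posterior input law given $y$. Then
\[
\frac{m(y+\delta_t)}{m(y)}=\langle\zeta(t)\rangle_{\mu_y},\qquad
\log\frac{m(y+\delta_r+\delta_t)\,m(y)}{m(y+\delta_r)\,m(y+\delta_t)}=K_{\mu_y}(r,t).
\]
So the first derivative of $e_Q$ at $z$ in the direction $v$ is $\int_0^T(f_z-\eta)v$, where
\[
f_z(t)=\log z(t)-\E_z\log\langle\zeta(t)\rangle_{\mu_Y}.
\]
The second derivative is
\[
\int_0^T\frac{v^2}z-\E_z\iint_{[0,T]^2}K_{\mu_Y}(r,t)v(r)v(t)\,dr\,dt\ \ge\ q(v\mathbf 1_{[0,T]}).
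\]
The bound $|f_z|\le\Lambda$ gives~\eqref{eq:lip}. For $z=z_x$, the formula for $f_z$ makes sense on all of $\R$ and defines an element of $\mathcal F$. Taylor's formula along the segment from $z_x$ to $z_{\tilde x}$ gives~\eqref{eq:taylor}.
\end{proof}

\subsection{Existence of an Optimizer}
For $\eta\ge0$ define
\[
J_{[a,b]}(X)\triangleq I_{[a,b]}(X)-\eta\,\E\int_a^b(Z-\lambda_0),\qquad
J_T\triangleq J_{[0,T]},\qquad M_T\triangleq\max_XJ_T(X).
\]
By Appendix~\ref{app:aux}, $J_T$ is concave and weakly continuous in the input law, so the maximum is attained. Also $|J_{[a,b]}|=O(b-a)$ uniformly in the input. By~\eqref{eq:subadd}, $M_T$ is subadditive, and hence $\Gamma\triangleq\lim_{T\to\infty}M_T/T$ exists.

\begin{lemma}\label{lem:avg}
Let $X^T$ be any inputs, and let $\bar\mu_T=T^{-1}\int_0^T\mathrm{Law}(\theta_tX^T)\,dt$. Every weak limit point $\mu$ of $\bar\mu_T$ as $T\to\infty$ is stationary, and
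\[
\mathcal I(\mu)-\eta p(\mu)\ge\liminf_{T\to\infty}J_T(X^T)/T .
\]
\end{lemma}

\begin{proof}
Shifting $\bar\mu_T$ by $a$ changes it by at most $2|a|/T$ in total variation, so $\mu$ is stationary. Fix $S>0$. For each $a\in[0,S)$, inequality~\eqref{eq:subadd} shows that the sum of $J_{[t,t+S]}(X^T)$ over $t\in(a+S\mathbb Z)\cap[0,T)$ is at least $J_T(X^T)-O(S)$. Integrating over $a$ and using concavity,
\[
J_S(\bar\mu_T)\ge\frac1T\int_0^TJ_{[t,t+S]}(X^T)\,dt\ge\frac ST\bigl(J_T(X^T)-O(S)\bigr).
\]
Pass to the limit point, divide by $S$, and let $S\to\infty$.
\end{proof}

\begin{lemma}\label{lem:exist}
The supremum in~\eqref{eq:cap} is attained. There is $\eta\ge0$ such that $\Gamma=C-\eta\Pa$. Every periodic input with $p(X)\le\Pa$ has $\mathcal I(X)\le C$, and every capacity-achieving input in $\mathcal P_\Delta$ belongs to
\[
\mathcal M_\Delta\triangleq\{X\in\mathcal P_\Delta:\mathcal I(X)-\eta p(X)=\Gamma\}.
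\]
\end{lemma}

\begin{proof}
By~\eqref{eq:rate}, $\mathcal I$ is concave and upper semicontinuous on the compact set $\mathcal P_\Delta$, and $p$ is affine and continuous. So the supremum is attained, and $C(\cdot)$ is concave and nondecreasing on $[0,\infty)$. Let $\eta\ge0$ be a supergradient at $\Pa>0$. Then $C-\eta\Pa$ is the maximum of $\mathcal I-\eta p$ over stationary inputs.

Since $J_T\le M_T$, every periodic input satisfies $\mathcal I-\eta p\le\Gamma$. Lemma~\ref{lem:avg}, applied to maximizers of $J_T$, gives a stationary input with equality. Hence $\Gamma=C-\eta\Pa$, and the other claims follow.
\end{proof}

We now fix this $\eta$. By~\eqref{eq:rate},
\begin{equation}\label{eq:lower}
J_T(X)\ge\Gamma T\qquad\text{for }X\in\mathcal M_\Delta\text{ and }T\in\Delta\mathbb N .
\end{equation}
We prove (a) and (b) for every input in $\mathcal M_\Delta$.

\subsection{KKT Condition for the Sample Paths}
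Call $x\in\X$ \emph{locally optimal} if there is $f\in\mathcal F$ such that the \emph{switching function}
\begin{equation}\label{eq:s}
s(t)\triangleq\int h(r-t)f(r)\,dr-\eta
\end{equation}
satisfies
\begin{equation}\label{eq:kkt}
\int su+\tfrac12\,q(h*u)\le0\qquad\text{for all compactly supported $u$ with }x+u\in\X .
\end{equation}
Note that $\int su=\int(f-\eta)(h*u)$.

\begin{lemma}\label{lem:kkt}
Almost every path of an input $X\in\mathcal M_\Delta$ is locally optimal.
\end{lemma}

\begin{proof}
Fix $L\in\Delta\mathbb N$. Define the guaranteed gain on $[0,L]$ by
\[
\gamma(x)\triangleq\min_{f\in\mathcal F}\ \max_{\tilde x\in\X}
\Bigl\{\int(f-\eta)v+\tfrac12q(v)\Bigr\},\qquad v=h*\bigl((\tilde x-x)\mathbf 1_{[0,L]}\bigr).
\]
We have $|v|\le A\,h*\mathbf 1_{[0,L]}$. By dominated convergence, $v$ depends continuously on $(x,\tilde x)$ as an element of $L^1\cap L^2$. So the expression in braces is jointly continuous, the extrema are attained, and $\gamma$ is continuous. Also $\gamma\ge0$, and $\gamma(x)$ depends only on $x|_{[0,L]}$.

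Let $T\in\Delta\mathbb N$, and let $Q$ be the output law of a maximizer of $J_T$. By Appendix~\ref{app:aux},
\begin{equation}\label{eq:dual}
e_Q(z_x)\le M_T\qquad\text{for all }x\in\X .
\end{equation}
Fix $R>0$ and consider the windows $[jL,(j+1)L]$ contained in $[R,T-R]$. Changing a waveform on one such window changes its intensity by a function $v$ with
\[
\|v\|_\infty\le A,\qquad\|v\|_1\le AL,\qquad\|v\|_{L^1(\R\setminus[0,T])}\le AL\int_{|t|\ge R}h .
\]
Since $|K_\pi|\le\kappa$, removing the truncation to $[0,T]$ changes the right side of~\eqref{eq:taylor} by at most some $\epsilon(R)$. This bound is independent of $T$, $j$ and the waveforms, and $\epsilon(R)\to0$ as $R\to\infty$. Therefore \emph{every} waveform $x$ can be changed on the $j$th window alone so that $e_Q$ increases by at least $\gamma(\theta_{jL}x)-\epsilon(R)$.

Make these changes one window at a time. When the $j$th window is reached, the waveform still has its original values there. So the gains add, and~\eqref{eq:dual} applied to the final waveform gives
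\[
M_T\ge e_Q(z_x)+\sum_j\bigl(\gamma(\theta_{jL}x)-\epsilon(R)\bigr)\qquad\text{for all }x\in\X .
\]
Put $x=X$ and take expectations. By~\eqref{eq:golden} and~\eqref{eq:lower}, $\E e_Q(Z)\ge J_T(X)\ge\Gamma T$. There are $T/L-O(1)$ windows, and $M_T-\Gamma T=o(T)$. Hence $\E\gamma(X)\le\epsilon(R)$ for every $R$, and so $\gamma(X)=0$ almost surely.

By periodicity, it follows that almost surely, for every $k$, some $f_k\in\mathcal F$ satisfies~\eqref{eq:kkt} for all admissible $u$ supported in $[-k\Delta,k\Delta]$. Any limit point of $(f_k)$ in $\mathcal F$ satisfies~\eqref{eq:kkt} in full.
\end{proof}

The proof needs no forgetting estimate, because the guaranteed gain in a window does not depend on the waveform outside it.

\subsection{Second-Order Condition at the Transitions}
From~\eqref{eq:s}, $s'(t)=\int h(r-t)f'(r)\,dr$. Thus $s$ is continuously differentiable, and
\begin{equation}\label{eq:slip}
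|s'(a)-s'(b)|\le2\ell V|a-b| .
\end{equation}

\begin{lemma}\label{lem:switch}
Let $x$ be locally optimal. Then $s=0$ on $\Sigma(x)$. For finitely many distinct $t_j\in\Sigma(x)$ and any real $\tau_j$,
\begin{equation}\label{eq:switch}
A\,q\Bigl(\sum_j\tau_jh(\cdot-t_j)\Bigr)\le\sum_j|s'(t_j)|\,\tau_j^2 .
\end{equation}
\end{lemma}

\begin{proof}
Replace $u$ by $\epsilon u$ in~\eqref{eq:kkt} and let $\epsilon\downarrow0$. This gives $\int su\le0$ for every admissible $u$. Hence $x=A$ a.e.\ on $\{s>0\}$ and $x=0$ a.e.\ on $\{s<0\}$. By continuity, $s=0$ on $\Sigma(x)$.

We may assume that all $\tau_j\ne0$. Let $\epsilon>0$ be small. If $\tau_j>0$, choose an open interval $U_j$ centered at $t_j$ such that $u_j=(A-x)\mathbf 1_{U_j}$ has integral $A\epsilon\tau_j$. Since $t_j$ is a transition, this is possible, and $U_j$ shrinks to $t_j$ as $\epsilon\downarrow0$.

Within $U_j$ we have $u_j=0$ a.e.\ where $s>0$, and $u_j=A$ a.e.\ where $s<0$. So the open set $U_j\cap\{s<0\}$ has measure at most $\epsilon\tau_j$. On each of its components, $s$ vanishes at the endpoint nearer to $t_j$. A component of length $a$ therefore contributes at most $\frac12a^2\sup_{U_j}|s'|$ to $\int|s|$. Summing over components,
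\begin{equation}\label{eq:cost}
\int su_j\ge-\tfrac12A\epsilon^2\tau_j^2\sup_{U_j}|s'| .
\end{equation}
If $\tau_j<0$, take $u_j=-x\mathbf 1_{U_j}$ with integral $A\epsilon\tau_j$. The same argument on $\{s>0\}$ gives~\eqref{eq:cost}.

For small $\epsilon$ the intervals are disjoint, so $u=\sum_ju_j$ is admissible. Each $u_j$ has one sign, and translation is continuous in $L^1\cap L^2$. Hence $(h*u)/(A\epsilon)\to\sum_j\tau_jh(\cdot-t_j)$ in that space. Insert $u$ in~\eqref{eq:kkt}, divide by $A\epsilon^2/2$, and let $\epsilon\downarrow0$.
\end{proof}

\subsection{Completion of the Proof of Theorem~\ref{thm:main}}
By Lemmas~\ref{lem:exist} and~\ref{lem:kkt}, it suffices to prove (a) and (b) for a locally optimal waveform $x$.

\emph{Part (a).} Take $n$ and $\delta$ from Definition~\ref{def:res} with $R=2\ell\sqrt B$. Suppose that an interval of length $\delta$ contains $n+1$ accumulation points $t_0,\dots,t_n$ of $\Sigma(x)$. Each is a transition and a limit of other zeros of $s$, so $s'(t_j)=0$. With $\tau_j,v,w$ as in~\eqref{eq:dd}, Lemma~\ref{lem:switch} gives $q(v)\le0$. But~\eqref{eq:q1} gives
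\[
q(v)\ge\frac{\|v\|_2^2}B-\frac{\ell^2\|v\|_2^2}{R^2}=\frac{3\|v\|_2^2}{4B}>0,
\]
a contradiction. The isolated points of $\Sigma(x)$ are countable, so $\Sigma(x)$ is countable. Hence $x$ is on--off.

\emph{Part (b).} An $n$ as in the theorem exists by~\eqref{eq:smoothres}. Let $\delta$ be given by~\eqref{eq:delta}, and put $m=2n+1$. Suppose that an interval of length $\delta$ contains transitions $r_0<r_1<\dots<r_{nm}$. We move only the transitions $t_j=r_{jm}$, $0\le j\le n$, again with $\tau_j,v,w$ as in~\eqref{eq:dd}. The remaining transitions serve to make $s'(t_j)$ small.

By~\eqref{eq:spline} and~\eqref{eq:delta},
\[
\|v\|_2\ge\|h^{(n)}\|_2-\delta\|h^{(n+1)}\|_2\ge\tfrac34\|h^{(n)}\|_2,
\qquad
\|w\|_1\le\|h^{(n-1)}\|_1\le\frac{\|h^{(n)}\|_2}{2\ell\sqrt B}.
\]
So~\eqref{eq:q1} yields
\begin{equation}\label{eq:gain}
A\,q(v)\ge\frac{5A}{16B}\|h^{(n)}\|_2^2 .
\end{equation}

Let $d_j\le\delta$ be the distance from $t_j$ to the nearest other $t_i$. The closed interval between these two points contains at least $m+1$ zeros of $s$. By Rolle's theorem it contains $m$ distinct zeros of $s'$. From~\eqref{eq:s} we have $\|s^{(m+1)}\|_\infty\le\Lambda\|h^{(2n+2)}\|_1$. The remainder formula for polynomial interpolation, and the definition of $\tau_j$, give
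\[
|s'(t_j)|\le\Lambda\|h^{(2n+2)}\|_1\frac{d_j^{\,2n+1}}{(2n+1)!},\qquad|\tau_j|\le\frac{n!}{d_j^{\,n}} .
\]
Since $(n+1)(n!)^2\le(2n+1)!$,
\[
\sum_{j=0}^n|s'(t_j)|\tau_j^2\le\delta\Lambda\|h^{(2n+2)}\|_1\le\frac{A}{4B}\|h^{(n)}\|_2^2 .
\]
Together with~\eqref{eq:gain}, this contradicts~\eqref{eq:switch}. This proves (b), which also implies (a) for these values of $n$ and $\delta$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:run}}
\begin{proof}
The sufficient condition follows from $B\kappa\le A^2/(4\lambda_0)$. Let $x$ be locally optimal. Applying~\eqref{eq:switch} at a single transition $t$, and using~\eqref{eq:q0}, gives
\[
|s'(t)|\ge Aq(h)\ge A(\|h\|_2^2-B\kappa)/B .
\]
If two transitions are at distance $d$, then $s'$ vanishes between them, at a point within $d/2$ of one of them. At that transition $|s'|\le\ell Vd$ by~\eqref{eq:slip}. Since $\ell V=AV^2/(2\lambda_0)$, the claim follows.
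\end{proof}

\section{Proof of Theorem~\ref{thm:unique}: Uniqueness}\label{sec:proof2}

In this section $m_1<\infty$. Joining two inputs then has a bounded cost. If there were two distinguishable optimal inputs, the position of the joint could carry more information than this cost.

\subsection{Cost of Splicing}
Cut $[0,T]$ at $k$ points, and extend the first and last pieces to infinity. Given inputs $X^0,\dots,X^k$ with intensities $Z^0,\dots,Z^k$, let $X=X^i$ and $\tilde Z=Z^i$ on the $i$th piece. The cuts may be random. Then
\[
|z_X(t)-\tilde Z(t)|\le A\int h(r)\,\mathbf 1\{\text{a cut lies between $t-r$ and $t$}\}\,dr,
\]
so $\|z_X-\tilde Z\|_1\le kAm_1$. Let $\tilde Y$ be a Poisson process on $[0,T]$ with intensity $\tilde Z$, and put $c_1=(\Lambda+\eta)Am_1$. Apply~\eqref{eq:lip} with $Q$ the output law of $X$, and then~\eqref{eq:golden}. This gives
\begin{equation}\label{eq:splice}
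M_T\ge J_T(X)\ge I(\tilde Z;\tilde Y)-\eta\,\E\int_0^T(\tilde Z-\lambda_0)-kc_1 .
\end{equation}
For independent inputs and fixed cuts, $I(\tilde Z;\tilde Y)$ is the sum of the informations on the pieces. Splicing $k+1$ independent shifted copies of a maximizer of $J_T$ therefore gives $M_{(k+1)T}\ge(k+1)M_T-kc_1$. Letting $k\to\infty$,
\begin{equation}\label{eq:upper}
M_T\le\Gamma T+c_1\qquad\text{for all }T .
\end{equation}

\subsection{Completion of the Proof of Theorem~\ref{thm:unique}}
Fix $\Delta$. The functional $\mathcal I-\eta p$ is affine (Appendix~\ref{app:aux}) and upper semicontinuous on $\mathcal P_\Delta$. So $\mathcal M_\Delta$ is a compact face of $\mathcal P_\Delta$, and its extreme points are $\theta_\Delta$-ergodic.

\emph{The law of the intensity is unique.} Otherwise, by the Krein--Milman theorem, there are ergodic $X^0,X^1\in\mathcal M_\Delta$ whose intensities have different laws. The numbers
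\[
\E\exp\Bigl(-\int\varphi\,dY\Bigr)=\E\exp\Bigl(-\int(1-e^{-\varphi})Z\Bigr),
\]
with $\varphi\ge0$ continuous and compactly supported, determine the law of $Z$~\cite[Ch.~13]{lastpenrose}. Choose $\varphi$ for which they differ under $X^0$ and $X^1$.

The variables $G_i=\exp(-\int\varphi(t-i\Delta)\,dY(t))$ are bounded and, given the input, have finite-range dependence. Their conditional means obey the ergodic theorem. So under either input their averages converge in probability to their mean. Hence the two inputs can be distinguished from $Y|_{[0,S]}$ with error probability tending to zero as $S\to\infty$.

Fix an integer $N$ with $\log N>2c_1$. Let $S\in\Delta\mathbb N$ and $T=(N+1)S$. Take $X^0$, $X^1$ and $U$ independent, with $U$ uniform on $\{1,\dots,N\}$, and splice $X^0$ to $X^1$ at time $US$. Testing each of the $N+1$ segments of length $S$ recovers $U$ from $\tilde Y$ with vanishing error. By Fano's inequality, $I(U;\tilde Y)\to\log N$ as $S\to\infty$. Moreover,
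\[
I(\tilde Z;\tilde Y)=I(U,\tilde Z;\tilde Y)=I(U;\tilde Y)+I(\tilde Z;\tilde Y\mid U).
\]
Given $U$, inequality~\eqref{eq:lower} applies to both pieces. So~\eqref{eq:splice} gives $M_T\ge\Gamma T+\log N-c_1-o(1)$, which contradicts~\eqref{eq:upper}.

\emph{The law of the input is unique.} This needs an argument, because $x\mapsto h*x$ need not be injective. Let $X^0,X^1\in\mathcal M_\Delta$. Couple them so that they have the same intensity $Z$ and are conditionally independent given $Z$. This coupling is $\theta_\Delta$-invariant. The input $(X^0+X^1)/2$ also has intensity $Z$, so it belongs to $\mathcal M_\Delta$. By Section~\ref{sec:proof1} it is on--off, which forces $X^0=X^1$ almost surely.

Thus $\mathcal M_\Delta$ is a single point. It contains the stationary optimizer $X^\star$ of Lemma~\ref{lem:exist}, whatever $\Delta$ is. So $X^\star$ is the only capacity-achieving input, and it is $\theta_\Delta$-ergodic for every $\Delta$. Any eigenfunction of the shift flow is invariant under some $\theta_\Delta$ and is therefore constant. This is weak mixing.

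\emph{Convergence.} By Lemma~\ref{lem:avg} with multiplier zero, every limit point of the time-averaged laws is stationary with rate at least $C$. Its mean intensity is at most $\Pa$, so it is the law of $X^\star$. The functional $x\mapsto\int_0^1x(A-x)$ is bounded, nonnegative and weak-$*$ upper semicontinuous, and it vanishes at $X^\star$. This gives~\eqref{eq:good}.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:slot}}
\begin{proof}
First, $C>0$. Indeed, take a feasible nondegenerate i.i.d.\ on--off slotted input. By independence, $I_T\ge\sum_kI(X_k;Y|_{[0,T]})$. The terms for slots well inside $[0,T]$ are bounded below by a positive constant, because the mean count in a large enough fixed window around slot $k$ depends on $X_k$.

The slotted inputs in $\mathcal P_\Delta$ with $p\le\Pa$ form a compact set. So $\mathcal I$ attains a maximum on it, and this maximum is at least $C_\Delta$. If it were equal to $C$, then $X^\star$ would be slotted. By stationarity, $X^\star$ would also be constant on the slots shifted by $\Delta/2$, and hence constant in time. By ergodicity it would be deterministic, contrary to $C>0$. Thus $C_\Delta<C$.

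Under either additional hypothesis, $X^\star$ has at most $\rho T+O(1)$ transitions in $[0,T]$, for some $\rho=\rho(h,A,\lambda_0)$. Given $X^\star$, replace it independently on each slot by the constant $0$ or $A$, with probabilities that preserve its average over the slot. The result $X'$ is a periodic on--off slotted input with the same mean intensity. Write $Z'$ and $Z^\star$ for the two intensities.

Let $T\in\Delta\mathbb N$, let $Q$ be the output law of $X'$, and use Lemma~\ref{lem:taylor} with multiplier zero. Replace the slots in $[0,T]$ one at a time. A slot without transitions is unchanged. On any other slot, the change $u$ has $\|u\|_1\le A\Delta$, and $\int u$ has mean zero given $X^\star$ and the earlier replacements. By~\eqref{eq:taylor} and~\eqref{eq:q0}, the increment of $e_Q$ is at least
\[
\int\sigma u-\tfrac12\kappa A^2\Delta^2,\qquad\sigma(t)=\int_0^Th(r-t)f(r)\,dr .
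\]
The function $\sigma$ is determined before this replacement and is $\Lambda V$-Lipschitz. Comparing it with its value at the midpoint of the slot, we find that the expected increment is at least $-c_2\Delta^2$, where $c_2=(\Lambda VA+\kappa A^2)/2$.

By~\eqref{eq:lip} and $m_1<\infty$, the replacements outside $[0,T]$ change $e_Q$ by $O(1)$. Hence
\[
I_T(X')=\E D(W_{Z'}\|Q)\ge\E D(W_{Z^\star}\|Q)-c_2\rho\Delta^2T-O(1)\ge(C-c_2\rho\Delta^2)T-O(1).
\]

It remains to pass to the vector $\mathbf N$ of slot counts. Let $\bar Z$ be the slotwise average of $Z'$. The counts have the same law under $W_{Z'}$ and $W_{\bar Z}$, and under $W_{\bar Z}$ the points are uniform within their slots. By the chain rule and the conditional form of~\eqref{eq:golden},
\[
I_T(X')-I(X';\mathbf N)\le\E D(W_{Z'}\|W_{\bar Z})\le\E\int_0^T\frac{(Z'-\bar Z)^2}{\lambda_0}\le\lambda_0\ell^2\Delta^2T .
\]
The corollary follows with $c=c_2\rho+\lambda_0\ell^2$.
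\end{proof}

\section{Examples and Discussion}\label{sec:disc}

Both theorems and both parts of Corollary~\ref{cor:slot} hold at every peak intensity for all smooth finite-memory responses. The same is true for the Gaussian response, which models timing jitter, and for the inverse Gaussian response, which models diffusion with drift. For the L\'evy response of free diffusion, both parts of Theorem~\ref{thm:main} hold. Its mean delay is infinite, so we do not obtain uniqueness.

The exponential response, the ceiling-bounce model of indoor links~\cite{carruthers}, and the double-Gamma model of underwater links~\cite{tang} fall under Lemma~\ref{lem:res}(ii). For these, and for every finite-memory response of bounded variation, the optimal input is unique and on--off at every peak. For the rectangular response of width $D$ with $B\kappa D<1$, Proposition~\ref{prop:run} gives the minimum run length $\lambda_0D(1-B\kappa D)/(2B)$, which tends to $D/2$ as $A\to0$. An intertransition constraint shorter than this costs no capacity.

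At a fixed slot length, intermediate levels can still be useful. Under the hypotheses of its second part, Corollary~\ref{cor:slot} shows that they gain at most $O(\Delta^2)$ over correlated binary symbols.

Three limitations should be noted. First, for nonsmooth responses outside the range of Proposition~\ref{prop:run}, we have not excluded isolated accumulation points of transitions. Second, the proofs do not cover zero dark current or strictly band-limited responses. Third, the results describe the optimal process but give no formula for its law or for $C$.

\section{Conclusion}\label{sec:concl}

We considered the continuous-time Poisson channel with positive dark current and a resolving response of bounded variation. For this channel, two intensity levels attain capacity, and every capacity-achieving input uses only these two. A smooth response also forces a bounded switching rate. A finite mean delay makes the optimal process unique and rules out a symbol clock. These properties rest on a curvature estimate that holds for every input law, which allows the optimality condition to be applied window by window without independence or mixing assumptions.

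\appendices

\section{Proof of Lemma~\ref{lem:res}}\label{app:res}
Let $\hat h$ be the Fourier transform of $h$, and put $\alpha_k^2=(2\pi)^{-1}\int\omega^{2k}|\hat h(\omega)|^2d\omega\in(0,\infty]$.

\emph{Cases (i) and (ii).} Let $n\ge2$. By translation, assume that the knots lie in $[0,\delta]$ with $\delta\le1$. Put $g=h*\nu$ and $a_k=\|g^{(k)}\|_2$ for $0\le k\le n$. Plancherel's theorem and Cauchy--Schwarz give $a_k^2\le a_{k-1}a_{k+1}$. Since $a_0\le\|h\|_2$, it follows that $a_n/a_{n-1}\ge(a_{n-1}/\|h\|_2)^{1/(n-1)}$.

Choose $D$ so that, outside $[-D,D]$, $h$ vanishes in case (i) and has integrable derivatives in case (ii). Splitting the integral at $|t|=D+1$,
\[
\|g^{(n-1)}\|_1\le\sqrt{2D+2}\,a_{n-1}+b_n,\qquad b_n=\int_{|t|>D}|h^{(n-1)}| .
\]
By~\eqref{eq:spline},
\begin{equation}\label{eq:ratio}
\frac{\|v\|_2}{\|w\|_1}\ge\frac{a_{n-1}}{\sqrt{2D+2}\,a_{n-1}+b_n}\Bigl(\frac{a_{n-1}}{\|h\|_2}\Bigr)^{1/(n-1)} .
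\end{equation}
As $\delta\to0$, $\hat\nu\to1$ on bounded sets, uniformly in the knots. Hence $\liminf_{\delta\to0}\inf_{\rm knots}a_{n-1}\ge\alpha_{n-1}$.

In case (i), $b_n=0$. Also $\hat h$ is a nonzero entire function, so its support is unbounded and $\alpha_k^{1/k}\to\infty$. In case (ii), $\alpha_{n-1}=\infty$ for some $n\geq 2$, since otherwise $h$ would be infinitely differentiable. In both cases the right side of~\eqref{eq:ratio} exceeds any given $R$ for a suitable $n$ and small $\delta$.

\emph{Case (iii).} We check~\eqref{eq:smoothres} by means of Carlson's inequality $\|g\|_1^2\le2\pi\|g\|_2\|tg\|_2$ and the identity $\|th^{(n)}\|_2=(2\pi)^{-1/2}\|(\omega^n\hat h)'\|_2$. The bounds below also show that all derivatives are integrable.

For the Gaussian density we may scale and translate so that $\hat h=e^{-\omega^2/2}$. Then $\alpha_{n+1}/\alpha_n=\sqrt{n+1/2}$ and
\[
\|th^{(n)}\|_2\le n\alpha_{n-1}+\alpha_{n+1}=O(\sqrt n\,\alpha_n).
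\]
So $\|h^{(n+1)}\|_2/\|h^{(n)}\|_1$ is at least of order $n^{1/4}$.

The inverse Gaussian ($a>0$) and L\'evy ($a=0$) densities have $\hat h(\omega)=\exp(b\sqrt a-b\sqrt{a+i\omega})$ with $b>0$. Thus $|\hat h|$ is within constant factors of $\exp(-b\sqrt{|\omega|/2})$, and $\alpha_n^2$ is within constant factors of $(4n+1)!\,(2b^2)^{-2n}$. So $\alpha_{n+1}/\alpha_n$ has order $n^2$. Since $|\hat h'|\le\frac b2|\omega|^{-1/2}|\hat h|$,
\[
\|th^{(n)}\|_2\le n\alpha_{n-1}+\tfrac b2\sqrt{\alpha_{n-1}\alpha_n}=O(\alpha_n),\qquad n\ge1 .
\]
Hence $\|h^{(n+1)}\|_2/\|h^{(n)}\|_1$ is at least of order $n^2$.\hfill$\square$

\section{Auxiliary Information-Theoretic Facts}\label{app:aux}
For a random intensity $Z$ on $[0,T]$ with output law $P_Y$, and any law $Q$,
\begin{equation}\label{eq:golden}
\E D(W_Z\|Q)=I(Z;Y)+D(P_Y\|Q)\ge I(Z;Y).
\end{equation}
So $I_T$ is a minimum of affine functionals of the input law, and it is concave. The information of a mixture of two inputs exceeds the corresponding average by at most $\log2$. Hence $\mathcal I$ is affine on $\mathcal P_\Delta$. We also have
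\[
D(W_z\|W_{\tilde z})=\int_0^T\Bigl(z\log\frac z{\tilde z}-z+\tilde z\Bigr)\le\int_0^T\frac{(z-\tilde z)^2}{\tilde z}.
\]
Taking $Q=W_{\lambda_0}$ in~\eqref{eq:golden} gives $I_T\le TA^2/\lambda_0$.

In the notation of~\eqref{eq:div}, with $\Pi$ the unit-rate Poisson law,
\[
I_T=\E\int_0^T(Z\log Z-Z+1)-\int m\log m\,d\Pi .
\]
For each $y$, the density $m(y)$ is weakly continuous in the input law, and $e^{(1-B)T}\lambda_0^{|y|}\le m(y)\le e^{T}B^{|y|}$. By dominated convergence, $I_T$ is weakly continuous. For fixed $z$, so is $e_Q(z)$ as a function of the input law that generates $Q$.

Finally, we recall the proof of~\eqref{eq:dual}; compare~\cite{kemperman}. Let $\mu$ maximize $J_T$, and let $Q_\epsilon$ be the output law of $(1-\epsilon)\mu+\epsilon\delta_x$. By~\eqref{eq:golden},
\[
M_T\ge(1-\epsilon)\,\E_\mu e_{Q_\epsilon}(Z)+\epsilon\,e_{Q_\epsilon}(z_x)\ge(1-\epsilon)M_T+\epsilon\,e_{Q_\epsilon}(z_x).
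\]
So $e_{Q_\epsilon}(z_x)\le M_T$, and~\eqref{eq:dual} follows as $\epsilon\downarrow0$.

\end{document}
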